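\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wo}{w^{\circ}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Optimal Rate of Distributed Strongly Convex Optimization on Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a network with $n$ nodes and diameter $\Delta$ receives $T$ independent data points from its own distribution, and may evaluate one subgradient per point. The losses are $L$-Lipschitz, $\sigma$-strongly convex and not necessarily smooth. We give a distributed algorithm that minimizes the average of all $N=nT$ losses with expected error
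\[
O\left(\frac{L^2}{\sigma}\min\left\{1,\ \frac1T+\frac{\Delta^2}{T^2}+\frac{1}{(N^2\log N)^{1/3}}\right\}\right).
\]
We prove that this is optimal up to an absolute constant for all $n$, $T$ and $\Delta$, among all randomized algorithms of this kind. Tsianos and Rabbat stated the rate $O(\log(\sqrt nT)/T)$ for this problem on networks with a constant spectral gap. Our rate is $O(1/T)$ on every network with $\Delta^2\le T\le n^2\log N$. For streams much longer than $n^2\log^4N$, our lower bound shows that their rate is unattainable in the online setting. The last term disappears in the batch setting, and also when nodes may revisit stored data.
\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{align}\label{eq:problem}
\underset{w\in\W}{\operatorname{minimize}}\ F(w)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T f(w,x_i(t)),
\end{align}
where $\W\subseteq\mathbb R^d$ is convex, $f(\cdot,x)$ is a Lipschitz and strongly convex loss, and $x_i(t)$ is the data point that reaches node $i$ of a network at step $t$. In each step a node evaluates one subgradient on its current point and talks to its neighbors. After $T$ steps every node should hold a model that fits all $N=nT$ points. Tsianos and Rabbat~\cite[Theorem~1]{TR} state that their algorithm, DOGD, has error $O(\log(\sqrt nT)/T)$ when the spectral gap of the network is constant. They state this for the online setting, with i.i.d.\ data, and for the batch setting, where each node sees the same loss at every step. We determine the optimal error in a model that contains both settings, with no assumption on the spectral gap.

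On a single processor, stochastic gradient descent (SGD) minimizes the \emph{expected} loss at rate $O(1/T)$~\cite{HK,LSB}. The objective~\eqref{eq:problem} is harder, because the output depends on the points on which it is judged. Strong convexity and the Lipschitz property turn an $O(1/T)$ bound for the expected loss into an $O(1/\sqrt T)$ bound for $F$. Koren, Livni, Mansour and Sherman~\cite{KLMS}, in the work closest to ours, show that one pass of SGD with the standard step sizes can have error $\Omega(1/\sqrt T)$ on $F$. For convex losses, related examples exist in nearly linear dimension~\cite{VKL}. These results concern SGD, and leave open what other algorithms can achieve.

In networks, the batch problem and the expected loss are by now well understood. A rate $O(1/T)$ with network-dependent constants appears in~\cite{VSK}. Primal-dual methods reach accuracy $\epsilon$ with $O(1/\epsilon)$ subgradients per node and $O(1/\sqrt\epsilon)$ communication rounds, and there are matching lower bounds for algorithms that stay in the span of the subgradients~\cite{AS,Scaman,LLZ,Kovalev,DG}. The optimal regret against adversarial losses is known up to a factor $\log n$~\cite{Wan}. Regret charges each loss to a different iterate, however, and does not bound $F$ at a single point. For~\eqref{eq:problem} in the online setting, these results give order $1/\sqrt T$ by the conversion above.

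We show that the optimal error is of order $L^2/\sigma$ times
\begin{align}\label{eq:rate}
\mathcal E=\min\left\{1,\ \frac1T+\frac{\Delta^2}{T^2}+\frac1K\right\},\qquad K=(N^2\log N)^{1/3},
\end{align}
where $\Delta$ is the diameter of the network. The upper bound holds on every connected graph and allows a different data distribution at every node. When $\Delta^2\le T\le n^2\log N$ it is $O(1/T)$, with no logarithm and no network-dependent constant. The lower bound shows that the term $1/K$ is necessary even for i.i.d.\ data. It therefore also corrects the online part of~\cite[Theorem~1]{TR}; see Remark~2. The algorithm has two components. A relay scheme reaches the optimal rate for the expected loss while using few data points. A branching scheme then limits the effect of those points on the output, and produces the logarithm in $K$.

Section~\ref{sec:setting} sets out the model and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:analysis} states both main theorems and proves the upper bound. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:extension} treats noisy subgradients, batch problems and stored data, and Section~\ref{sec:future} lists open questions.

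\section{Online Convex Optimization}\label{sec:setting}

Throughout, norms are Euclidean, $\log$ is the natural logarithm, and $N=nT\ge3$.

\subsection{Assumptions}

\begin{ass}\label{ass:loss}
The set $\W$ is closed and convex and contains a known point $w_0$. The subgradient oracle $g$ satisfies $\norm{g(w,x)}\le L$ and
\begin{align}\label{eq:sc}
f(u,x)\ge f(w,x)+\ip{g(w,x)}{u-w}+\frac\sigma2\norm{u-w}^2
\end{align}
for all $u,w\in\W$ and all data points $x\in\X$.
\end{ass}

\begin{ass}\label{ass:data}
The points $x_i(t)$ are independent, and $x_i(t)$ has an unknown distribution $\mathcal D_i$.
\end{ass}

\begin{ass}\label{ass:graph}
The network $G$ is undirected and connected, with $n$ nodes and diameter $\Delta$.
\end{ass}

The online setting of~\cite{TR} is the case of equal $\mathcal D_i$. The batch setting is the case where each $\mathcal D_i$ is a point mass. We write $\bar F(w)=\E F(w)$ for the expected loss, $w^*$ for the minimizer of $F$, and $\wo$ for the minimizer of $\bar F$. Subtracting $f(w_0,x)$ from $f(\cdot,x)$ changes no optimization error and makes all expectations finite.

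\subsection{Distributed Single-Pass Algorithms}

In step $t$, node $i$ chooses a query $w\in\W$ and receives $f(w,x_i(t))$ and $g(w,x_i(t))$. It then sends messages to its neighbors. This is its only access to the loss. After step $T$ it outputs $\hat w_i\in\W$. We call any such procedure a \emph{single-pass algorithm}. It may be randomized, may know $G,T,L,\sigma$, and may use unlimited memory and messages of any size.

Our algorithm needs less. It is deterministic, uses neither $L$ nor function values, and sends at most three vectors in each direction over a link per step. Unlike DOGD, it routes messages along a spanning tree and does not use a consensus matrix.

\section{Algorithm}\label{sec:algorithm}

We call the method \emph{branching relay descent} (BRD). It has integer parameters $m\ge S\ge1$. Put
\[
q=\lceil m/n\rceil,\qquad M=nq,\qquad \ell=\lceil m/S\rceil,\qquad R=S\ell ,
\]
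so that $m\le M<n+m$ and $m\le R\le2m$.

Fix a spanning tree of depth at most $\Delta$, and number the nodes in the order in which a depth-first traversal of this tree first visits them. Node $i$ owns the $q$ \emph{slots} $(i-1)q+1,\dots,iq$. Divide the $M$ slots into $\lfloor M/m\rfloor$ intervals, called \emph{groups}, with lengths in $[m,2m)$.

A \emph{run} consists of $R$ rounds of Algorithm~\ref{alg:round}, where $\Pi_\W$ is the Euclidean projection and
\[
\rho_r=\sigma r(r+1)/8 .
\]
Each group has a \emph{token} $(u,a)$, made of a point and an inverse step size, which starts at $(w_0,\sigma m/2)$. Each slot $j$ keeps an accumulated disagreement, which starts at $\delta_j^0=0$. All nodes know a common center, which starts at $z^0=w_0$. The result of the run is
\begin{align}\label{eq:Y}
Y=\frac{2}{R(R+1)}\sum_{r=1}^R r z^r .
\end{align}

\begin{algorithm}[t]
\caption{Round $r$ of one run of BRD}\label{alg:round}
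\begin{algorithmic}[1]
\For{each group, in parallel}
\For{each slot $j$ of the group, in increasing order}
\State The owner of $j$ receives the token $(u,a)$ and computes $g=g(u,x)$ on its current point $x$
\State $y_j^r=\Pi_\W\left[\dfrac{au+\rho_rz^{r-1}-r\left(g+\frac\sigma4\delta_j^{r-1}\right)}{a+\rho_r}\right]$
\State $(u,a)\leftarrow(y_j^r,\ a+\sigma r/2)$
\EndFor
\State Return the token to the first slot of the group
\EndFor
\State Compute $z^r=\frac1M\sum_jy_j^r$ along the tree and broadcast it
\State $\delta_j^r=\delta_j^{r-1}+r(y_j^r-z^r)$ for every slot $j$
\end{algorithmic}
\end{algorithm}

BRD divides the rounds into $S$ \emph{stages} of $\ell$ rounds each. It begins with one run. After every stage but the last, it makes two copies of the state of each run, and the copies continue on separate data. Every node outputs the mean $\hat w$ of the $2^{S-1}$ results~\eqref{eq:Y}. A data point that arrives when no token needs it is ignored. Section~\ref{sec:time} gives the timetable.

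Unless stated otherwise we use
\begin{align}\label{eq:params}
m=\left\lfloor\tfrac1{16}\min\{\sqrt T,\ T/\Delta,\ \sqrt K\}\right\rfloor,\qquad S=1+\left\lfloor\tfrac12\log_2m\right\rfloor,
\end{align}
with $T/0=\infty$. If this gives $m=0$, the output is $w_0$.

A round is a linearized stochastic step of consensus ADMM~\cite{Boyd,Ouyang}, with growing weights and penalties as in~\cite{CP,LSB,LLZ}. The point of linearization is passed from node to node, as in incremental methods~\cite{NB}. Because of this, the nodes of a group share the $m^2$ subgradient steps that each of them would perform alone in communication sliding~\cite{LLZ}. Trees of SGD runs were used by Su and Zhu~\cite{HiGrad} to build confidence intervals. Here the tree serves to make the output stable.

\section{Convergence Analysis}\label{sec:analysis}

Our two main results bound the error from above and from below. In both, $C$ and $c$ are positive absolute constants.

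\begin{thm}\label{thm:upper}
Under Assumptions~\ref{ass:loss}--\ref{ass:graph}, BRD is a single-pass algorithm that finishes within $T$ steps. Every node outputs the same point $\hat w$, and
\[
\E[F(\hat w)-F(w^*)]\le C\,\frac{L^2}\sigma\min\left\{1,\ \frac1T+\frac{\Delta^2}{T^2}+\frac1{(N^2\log N)^{1/3}}\right\}.
\]
The same bound holds for $\E[\bar F(\hat w)-\bar F(\wo)]$.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $G,T,L,\sigma$. Let $d$ be sufficiently large in terms of $n$ and $T$, and let $\W$ be the ball of radius $L/(5\sigma)$ about the origin. For every single-pass algorithm the following hold.
\begin{enumerate}
\item[(a)] There is an instance satisfying the assumptions, with all $\mathcal D_i$ equal, on which with probability at least $0.9$ every node has
\[
F(\hat w_i)-F(w^*)\ge c\,\frac{L^2}{\sigma}\left(\frac1T+\frac1{(N^2\log N)^{1/3}}\right).
\]
\item[(b)] Suppose that $G$ contains two sets of at least $n/8$ nodes at distance at least $\tau\ge1$ from each other. Then there is a batch instance on which with probability at least $0.9$ every node has
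\[
F(\hat w_i)-F(w^*)\ge c\,\frac{L^2}{\sigma}\min\left\{1,\frac{\tau^2}{T^2}\right\}.
\]
\end{enumerate}
\end{thm}

\textit{Remark 1:} The minimax expected error is therefore $\Theta(\mathcal EL^2/\sigma)$ on every graph with $\Delta\le\sqrt T$. The same holds for all $T$ on graphs where one can take $\tau=\Omega(\Delta)$, such as paths, rings and square grids. Such a graph exists for every $n$ and every $1\le\Delta<n$. To build it, take layers $0,\dots,\Delta$ of one node each, divide the remaining nodes as evenly as possible between the two end layers, and join nodes in equal or adjacent layers. Use the layers of index at most $\Delta/4$ and at least $3\Delta/4$ as the two sets.

\textit{Remark 2:} A symmetric consensus matrix with constant spectral gap forces $\Delta=O(\log n)$. In that case $\mathcal E=O(\log(2n)/T+1/K)$. The rate $\log(\sqrt nT)/T$ is then attainable exactly when $T=O(n^2\log^4N)$, and in that range Theorem~\ref{thm:upper} matches or improves it. For longer streams, the online statement of~\cite[Theorem~1]{TR} cannot hold with a dimension-free constant. The one-round analysis in~\cite{TR} treats the subgradient of the current loss as a subgradient of the node's entire share of $F$. That step is valid for batch problems, and in expectation for $\bar F$, but not for $F$ on a stream.

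The rest of this section proves Theorem~\ref{thm:upper}.

\subsection{Strong Convexity and Stability}

Assumption~\ref{ass:loss} makes every loss $L$-Lipschitz on $\W$. Adding~\eqref{eq:sc} to the same inequality with $u$ and $w$ exchanged shows that $\W$ has diameter at most $2L/\sigma$. In particular, every point of $\W$ has error at most $2L^2/\sigma$.

Let $A\in\W$ be a function of the $N$ data points. Write $A^{(\iota)}$ for its value when the point with index $\iota$ is replaced by an independent copy, and define the \emph{total influence}
\[
I(A)=\sum_{\iota=1}^N\E\norm{A-A^{(\iota)}}.
\]
The next lemma is the standard stability argument of~\cite{BE,SSSS}.

\begin{lemma}\label{lem:stability}
$\displaystyle \E[F(A)-F(w^*)]\le\E[\bar F(A)-\bar F(\wo)]+\frac{L\,I(A)}N+\frac{2L^2}{\sigma N}$.
\end{lemma}

\begin{IEEEproof}
The point $A^{(\iota)}$ has the law of $A$ and is independent of $x_\iota$. Hence $\E\bar F(A)=\frac1N\sum_\iota\E f(A^{(\iota)},x_\iota)$, and
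\begin{align}\label{eq:gap}
\abs{\E[F(A)-\bar F(A)]}\le L\,I(A)/N .
\end{align}
Let $F'$ be the objective after one replacement and let $w'$ be its minimizer. Strong convexity gives
\[
\sigma\norm{w'-w^*}^2\le F(w')-F(w^*)+F'(w^*)-F'(w')\le\frac{2L}N\norm{w'-w^*}.
\]
Thus $I(w^*)\le2L/\sigma$, and~\eqref{eq:gap} applied to $w^*$ gives $\E F(w^*)\ge\bar F(\wo)-2L^2/(\sigma N)$. Combine this with~\eqref{eq:gap} for $A$.
\end{IEEEproof}

\subsection{Analysis of One Round}

Consider one run. Let $\bar f_j$ be the expected loss of the owner of slot $j$, so that $\bar F=\frac1M\sum_j\bar f_j$. Using the values of the tokens at the end of round $r$, define
\[
\Phi_r=\sum_{\text{tokens }(u,a)}\frac a2\norm{u-\wo}^2+\frac{M\rho_{r+1}}2\norm{z^r-\wo}^2+\frac\sigma8\sum_j\norm{\delta_j^r}^2 .
\]

\begin{lemma}\label{lem:round}
For every $r\ge1$,
\[
r\sum_j\E[\bar f_j(y_j^r)-\bar f_j(\wo)]\le\E\Phi_{r-1}-\E\Phi_r+\frac{64ML^2}{\sigma m}.
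\]
\end{lemma}

\begin{IEEEproof}
Let $(u,a)$ be the token that reaches slot $j$, and write $y=y_j^r$. The data point is independent of $u$, so~\eqref{eq:sc} gives
\[
\E\left[\bar f_j(u)-\bar f_j(\wo)+\frac\sigma2\norm{u-\wo}^2\right]\le\E\ip g{u-\wo}.
\]
On $\W$, the functions $\bar f_j$, $\frac\sigma2\norm{\cdot-\wo}^2$ and $\ip g\cdot$ have Lipschitz constants $L$, $2L$ and $L$. Replacing $u$ by $y$ therefore gives
\begin{align}\label{eq:slot1}
\E\left[\bar f_j(y)-\bar f_j(\wo)+\frac\sigma2\norm{y-\wo}^2\right]\le\E\big[\ip g{y-\wo}+4L\norm{y-u}\big].
\end{align}
The optimality condition for the projection that defines $y$ is
\begin{align}\label{eq:slot2}
r\ip{g+\tfrac\sigma4\delta_j^{r-1}}{y-\wo}&+\rho_r\ip{y-z^{r-1}}{y-\wo}\notag\\
&\le\frac a2\left(\norm{u-\wo}^2-\norm{y-\wo}^2-\norm{y-u}^2\right).
\end{align}
Every group has at least $m$ slots, so $a\ge\frac{\sigma m}2\big(1+\frac{r(r-1)}2\big)\ge\sigma mr^2/8$. It follows that
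\begin{align}\label{eq:young}
4rL\norm{y-u}-\frac a2\norm{y-u}^2\le\frac{8r^2L^2}a\le\frac{64L^2}{\sigma m}.
\end{align}
Multiply~\eqref{eq:slot1} by $r$ and use~\eqref{eq:slot2} and~\eqref{eq:young}. The result is
\begin{align}\label{eq:slot3}
\E\big[r(\bar f_j(y)-\bar f_j(\wo))+\Gamma_j\big]\le\E\left[\frac a2\norm{u-\wo}^2-\frac{a+\sigma r/2}2\norm{y-\wo}^2\right]+\frac{64L^2}{\sigma m},
\end{align}
where
\[
\Gamma_j=\frac{\sigma r}4\ip{\delta_j^{r-1}}{y_j^r-\wo}+\rho_r\ip{y_j^r-z^{r-1}}{y_j^r-\wo}+\frac{\sigma r}4\norm{y_j^r-\wo}^2 .
\]
Summed over $j$, the bracket on the right of~\eqref{eq:slot3} telescopes within each group. The sum is the decrease of the first term of $\Phi$.

It remains to show that $\sum_j\Gamma_j$ is at least the increase of the other two terms. Put $Q=\sum_j\norm{y_j^r-z^r}^2$. Since $\sum_j\delta_j^{r-1}=0$ and $z^r$ is the mean of the $y_j^r$,
\begin{align*}
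\frac{\sigma r}4\sum_j\ip{\delta_j^{r-1}}{y_j^r-\wo}&=\frac\sigma8\sum_j\left(\norm{\delta_j^r}^2-\norm{\delta_j^{r-1}}^2\right)-\frac{\sigma r^2}8Q,\\
\sum_j\ip{y_j^r-z^{r-1}}{y_j^r-\wo}&\ge Q+\frac M2\left(\norm{z^r-\wo}^2-\norm{z^{r-1}-\wo}^2\right),\\
\sum_j\norm{y_j^r-\wo}^2&\ge M\norm{z^r-\wo}^2 .
\end{align*}
The claim follows because $\rho_r\ge\sigma r^2/8$ and $\rho_r+\sigma r/2\ge\rho_{r+1}$.
\end{IEEEproof}

\subsection{Analysis over Multiple Rounds}

\begin{lemma}\label{lem:run}
The result $Y$ of a run satisfies
\[
\E[\bar F(Y)-\bar F(\wo)]\le\frac{135L^2}{\sigma m^2},\qquad\E\norm{Y-\wo}^2\le\frac{270L^2}{\sigma^2m^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=R(R+1)/2$. By the definition of $\delta_j^R$ we have $\Lambda^{-1}\sum_rry_j^r=Y+\delta_j^R/\Lambda$. Convexity and the Lipschitz property give
\[
\Lambda\bar f_j(Y)\le\sum_rr\bar f_j(y_j^r)+L\norm{\delta_j^R}\le\sum_rr\bar f_j(y_j^r)+\frac\sigma8\norm{\delta_j^R}^2+\frac{2L^2}\sigma .
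\]
Sum this over $j$, and sum Lemma~\ref{lem:round} over $r$. The terms $\frac\sigma8\norm{\delta_j^R}^2$ are absorbed by $-\Phi_R$. There are at most $M/m$ tokens, so $\Phi_0\le\frac38\sigma M\norm{w_0-\wo}^2\le\frac32ML^2/\sigma$. Dividing by $M$, we obtain
\[
\Lambda\,\E[\bar F(Y)-\bar F(\wo)]\le\frac{L^2}\sigma\left(\frac72+\frac{64R}m\right).
\]
The first bound follows from $\Lambda\ge R^2/2$ and $R\ge m$. The second follows from the first by strong convexity.
\end{IEEEproof}

\subsection{Bounding the Influence of the Data}

Without smoothness, changing one data point can change the whole remainder of a run. Branching averages out the fluctuations that arise in later stages. As a result, a point affects the output mainly through the variance created during its own stage.

\begin{lemma}\label{lem:influence}
$\displaystyle I(\hat w)\le\frac{93\,LM}{\sigma\sqrt S}$.
\end{lemma}

\begin{IEEEproof}
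The runs form a binary tree with $2^{s-1}$ vertices in stage $s$. Each vertex uses its own block of $\ell M$ data points. The blocks are independent, and blocks in the same stage have the same law. The result at a leaf is $\Psi(Z_1,\dots,Z_S)$, where $Z_1,\dots,Z_S$ are the blocks on its path and the map $\Psi$ is the same for all leaves.

For a vertex $\beta$ in stage $s$, with blocks $Z_1,\dots,Z_s$ on its path, let
\[
D_\beta=\E[\Psi\mid Z_1,\dots,Z_s]-\E[\Psi\mid Z_1,\dots,Z_{s-1}],\qquad V_s=\E\norm{D_\beta}^2 .
\]
The vector $D_\beta$ has mean zero given all blocks other than that of $\beta$. If $\beta'\ne\beta$ lies in the same or an earlier stage, then $D_{\beta'}$ does not depend on that block. Hence the $D_\beta$ are pairwise orthogonal in $L^2$. Moreover $\sum_sV_s=\E\norm{Y-\E Y}^2\le\E\norm{Y-\wo}^2$, and
\[
\hat w=\E\hat w+\sum_{s=1}^S2^{1-s}\sum_{\beta\text{ in stage }s}D_\beta .
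\]

For a vertex $\alpha$ in stage $s$, let $P_\alpha$ be the part of this sum that comes from $\alpha$ and its descendants. By orthogonality,
\[
\E\norm{P_\alpha}^2=\sum_{s'\ge s}2^{s'-s}4^{1-s'}V_{s'}=4^{1-s}\sum_{s'\ge s}2^{s-s'}V_{s'} .
\]
Replacing a point in the block of $\alpha$ changes only $P_\alpha$, and preserves its law. The expected change in $\hat w$ is thus at most $2(\E\norm{P_\alpha}^2)^{1/2}$. Stage $s$ uses $2^{s-1}\ell M$ points, and unused points have no influence. By the Cauchy--Schwarz inequality,
\[
I(\hat w)\le2\ell M\sum_{s=1}^S\Big(\sum_{s'\ge s}2^{s-s'}V_{s'}\Big)^{1/2}\le2\ell M\Big(2S\sum_sV_s\Big)^{1/2}.
\]
To finish, use Lemma~\ref{lem:run}, $\ell\le2m/S$ and $4\sqrt{540}<93$.
\end{IEEEproof}

\subsection{Bounding the Running Time}\label{sec:time}

\begin{lemma}\label{lem:time}
One round of $B$ simultaneous runs can be completed in $10m+4\Delta+(B-1)q$ steps. In each step every node makes at most one query, and every directed edge carries at most three vectors.
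\end{lemma}

\begin{IEEEproof}
First let $B=1$. A token follows the depth-first traversal, from the first visit to the first node of its group until the first visit to the last. Each downward move reaches a new node of the group. There are therefore fewer than $2m$ downward moves and fewer than $2m+\Delta$ upward moves. Counting one step per query, the forward trip takes at most $6m+\Delta$ steps. The return along the same route takes at most $4m+\Delta$ steps. Summing up the tree and broadcasting take at most $2\Delta$ more.

Different groups use disjoint parts of the traversal, so each directed edge is used at most three times. The scalar $a$ does not depend on the data and need not be sent. Either $q=1$, or $M<2m$ and there is only one group. In both cases a node makes its $q$ queries in consecutive steps.

For general $B$, the $b$th run follows the same timetable delayed by $(b-1)q$ steps. Then no two queries of a node coincide. Each of the three uses of a directed edge falls in a different step for each run.
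\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $m=0$ then $\mathcal E\ge1/256$, and the trivial bound $2L^2/\sigma$ suffices. So let $m\ge1$.

There are at most $2m$ rounds and at most $2^{S-1}\le\sqrt m$ runs, and $q\le1+m/n$. By Lemma~\ref{lem:time}, the total number of steps is at most
\[
22m^2+8m\Delta+\frac{2m^{5/2}}n\le\frac{22T}{256}+\frac T2+\frac{K^{5/4}}{512\,n}\le T .
\]
Here $K^{5/4}\le N$ because $\log N\le N^{2/5}$. Every node learns every center $z^r$, and so can compute $\hat w$.

By convexity, the first bound of Lemma~\ref{lem:run} also holds for $\hat w$. Lemmas~\ref{lem:stability} and~\ref{lem:influence}, together with $M<n+m$, give
\[
\E[F(\hat w)-F(w^*)]\le\frac{L^2}\sigma\left(\frac{135}{m^2}+\frac{93}T+\frac{93\,m}{N\sqrt S}+\frac2N\right).
\]
By~\eqref{eq:params}, $m^{-2}\le1024\max\{1/T,\Delta^2/T^2,1/K\}$. For the third term, note that $S\ge\frac13\log(2m)$, that $m/\sqrt{\log(2m)}$ increases for $m\ge1$, and that $\log(2\sqrt K)\ge\frac13\log N$. Since $m\le\sqrt K$ and $K^{3/2}=N\sqrt{\log N}$,
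\[
\frac m{N\sqrt S}\le\frac{3\sqrt K}{N\sqrt{\log N}}=\frac3K .
\]
Together with the trivial bound, this proves both claims.\hfill$\blacksquare$

\section{Lower Bounds}\label{sec:lower}

It suffices to prove Theorem~\ref{thm:lower} for $L=5$ and $\sigma=1$, on the unit ball. The general case follows by passing to the loss $\frac{L^2}{25\sigma}f(5\sigma w/L,x)$. Both of our instances have the form
\begin{align}\label{eq:hard}
f(w,x)=\phi_x(U^\top w)+\tfrac12\norm w^2 .
\end{align}
Here $\X$ is finite, each $\phi_x:\mathbb R^\nu\to\mathbb R$ is convex and $4$-Lipschitz with a fixed choice of subgradients, and $U$ is a $d\times\nu$ matrix with orthonormal columns. Assumption~\ref{ass:loss} then holds. We draw $U$ uniformly at random. By averaging, a bound that holds with probability $0.9$ for random $U$ also holds with probability $0.9$ for some fixed $U$.

\subsection{Queries Stay Near the Known Subspace}

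The \emph{past} of the query of node $i$ at step $t$ consists of the queries $(i',t')$ with $t'<t$ and $t'+\dist_G(i,i')\le t$. We treat outputs as queries at step $T+1$. Fix a finite set $\mathcal A$ of affine functions on $\mathbb R^\nu$. Call a query $w$ on the point $x$ \emph{regular} if the value and the chosen subgradient of $\phi_x$ at $U^\top w$ are those of a member of $\mathcal A$. That subgradient is the \emph{slope} of the query. The next lemma is a version of the usual random rotation argument; compare~\cite{Nem,WWSMS}.

\begin{lemma}\label{lem:hide}
Let $\eta>0$, and let $d$ be large in terms of $\nu,\abs{\mathcal A},n,T,\eta$. Fix the algorithm, its random seed and the data. With probability at least $0.99$ over $U$, the following holds for every query or output $w$. If all queries in the past of $w$ are regular, then $U^\top w$ is within distance $\eta$ of the span of their slopes.
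\end{lemma}

\begin{IEEEproof}
A \emph{script} assigns a function $\psi\in\mathcal A$ to each of the $N$ queries. In the scripted execution, a query $w$ is answered with the vector $U\nabla\psi+w$ and the value $\ip{U\nabla\psi}w+\psi(0)+\frac12\norm w^2$.

Fix a script and a query or output $w$. Let $\mathcal S$ be the span of the scripted slopes in its past. Then $w$ is a function of the restriction of $U$ to $\mathcal S$. Given that restriction, the image under $U$ of a unit vector orthogonal to $\mathcal S$ is uniform on the unit sphere of $(U\mathcal S)^\perp$. Hence $\E\dist(U^\top w,\mathcal S)^2\le\nu/(d-\nu)$. Apply Markov's inequality, and take a union bound over the $\abs{\mathcal A}^N$ scripts and the $N+n$ points.

If the past of a point is regular in the true execution, then that point equals its counterpart in some scripted execution. This proves the lemma.
\end{IEEEproof}

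\subsection{A Loss That Records Its History}

Following~\cite{KLMS}, we make the subgradients encode earlier data. Following~\cite{SSSS,KLMS}, each data point penalizes the norm of its own set of coordinates. To handle every algorithm, we must show that no query escapes the encoding, and that no combination of subgradients makes progress while avoiding the penalty.

Let every $\mathcal D_i$ be uniform on a set $\X$ of $10N^2$ letters. With probability at least $0.95$ the $N$ data points are distinct. Set
\[
k=\min\{T+1,\lceil2K\rceil\}\ge2,\qquad\epsilon=\frac1{2k},\qquad\theta=\frac\epsilon{32}.
\]
We consider words over $\X$ of length at most $T+1$. We write $\emptyset$ for the empty word, $u\preceq h$ if $u$ is a prefix of $h$, and $h^-$ for $h$ without its last letter.

Take an orthonormal basis of $\mathbb R^\nu$ that consists of
\begin{itemize}
\item a vector $p/\sqrt\epsilon$, so that $\norm p^2=\epsilon$;
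\item a vector $v_j$ for each $1\le j\le T+1$;
\item a vector $e_h$ for each word $h$;
\item a vector $b_{j,u}$ for each $j$ and each word $u$ with $1\le\abs u\le j\le T+1$.
\end{itemize}
For a word $h$ of length $j\ge1$, put
\[
g_h=p+v_j+e_h+\frac1{\sqrt k}\sum_{u\preceq h,\ \abs u>\max\{0,j-k\}}b_{j,u}.
\]
Let $\Pi_x$ be the orthogonal projection onto the span of those $b_{j,u}$ for which $u$ contains the letter $x$. Define
\begin{align*}
\psi_x(h,z)&=\ip{g_{hx}}z+\abs{\ip{e_h}z}+\theta\,\mathbf 1\{h=\emptyset\},\\
\phi_x(z)&=\max_{\abs h\le T}\psi_x(h,z)+\big(\norm{\Pi_xz}-\theta\big)_+ .
\end{align*}
Each $\psi_x(h,\cdot)$ is the maximum of two affine functions, whose slopes $g_{hx}\pm e_h$ have norm at most $3$. So $\phi_x$ is convex and $4$-Lipschitz. Let $\mathcal A$ be the set of all these affine functions. The oracle returns the slope of a maximizing affine function plus a subgradient of the penalty. We take the latter to be zero when $\norm{\Pi_xz}\le\theta$.

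A \emph{history} is a prefix-closed set $\HH\ni\emptyset$ of words of length at most $T$, together with a choice of sign in
\[
\xi_u=g_u\pm e_{u^-}
\]
for each nonempty $u\in\HH$. Let $\mathcal S(\HH)$ be the span of these vectors. For $y=\sum_uc_u\xi_u$ and a word $u$ with $\abs u\le j$, define
\begin{align}\label{eq:flow}
\mu_j(u)=\sum_{h\in\HH:\ u\preceq h,\ \abs h=j}c_h .
\end{align}
Then $\mu_j$ vanishes outside $\HH$, and $\mu_j(u)=\sum_{x\in\X}\mu_j(ux)$ for $\abs u<j$. The definitions give
\begin{align}\label{eq:coords}
\ip py=\epsilon\sum_{j\ge1}\mu_j(\emptyset),\qquad\ip{v_j}y=\mu_j(\emptyset),\qquad\ip{b_{j,u}}y=\frac{\mu_j(u)}{\sqrt k},
\end{align}
where the last identity holds for $\max\{0,j-k\}<\abs u\le j$.

The first lemma says that a query in the known subspace can only extend a word that is already known.

\begin{lemma}\label{lem:extend}
Let $\HH$ be a history in which the letter $x$ does not occur, and let $y\in\mathcal S(\HH)$. For every $h\notin\HH$ with $\abs h\le T$ there is an $h'\in\HH$ with $\psi_x(h',y)>\psi_x(h,y)$.
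\end{lemma}

\begin{IEEEproof}
If $y=0$, take $h'=\emptyset$. Now let $y\ne0$. Since $x$ does not occur in $\HH$, for any word $h$ of length $j-1$ we have $\ip{g_{hx}}y=\ip py+B(h)$, where
\[
B(h)=\mu_j(\emptyset)+\frac1k\sum_{u\preceq h,\ \abs u>\max\{0,j-k\}}\mu_j(u).
\]
For $h\notin\HH$ we also have $\ip{e_h}y=0$, so $\psi_x(h,y)=\ip py+B(h)$.

Suppose that $B(h)\le0$. Let $h'$ be a longest word with $c_{h'}\ne0$. Then $B(h')=0$ and $\ip{e_{h'}}y=c_{h'}$. Hence $\psi_x(h',y)>\ip py\ge\psi_x(h,y)$.

Suppose instead that $B(h)>0$. Let $u$ be the longest prefix of $h$, possibly empty, with $\mu_j(u)>0$. It lies in $\HH$, so $u\ne h$. Any word shorter than $j$ with positive $\mu_j$ has a one-letter extension with positive $\mu_j$. We can therefore extend $u$ to a word $h'\in\HH$ of length $j-1$ with $\mu_j>0$ at every step. Compare $B(h')$ with $B(h)$ term by term. The terms agree up to length $\abs u$. Beyond that length they are positive for $h'$ and nonpositive for $h$. The term of length $j-1>\abs u$ is present because $k\ge2$. Hence $B(h')>B(h)$, which proves the claim.
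\end{IEEEproof}

The second lemma bounds the penalty incurred by any use of long words.

\begin{lemma}\label{lem:penalty}
Let $\HH$ be a history with $N$ nonempty words, whose last letters $x_1,\dots,x_N$ are distinct. For every $y\in\mathcal S(\HH)$,
\[
\sum_{\iota=1}^N\norm{\Pi_{x_\iota}y}\ge\frac{\sqrt k}{5\sqrt{\log N}}\sum_{j=k}^T\abs{\mu_j(\emptyset)} .
\]
\end{lemma}

\begin{IEEEproof}
Put $Q_j(u)=\big(\sum_{u\preceq u',\,\abs{u'}\le j}\mu_j(u')^2\big)^{1/2}$. If $u$ ends in $x$, then every extension of $u$ contains $x$. By~\eqref{eq:coords} and the Cauchy--Schwarz inequality,
\[
\norm{\Pi_xy}\ge\Big(\frac1k\sum_jQ_j(u)^2\Big)^{1/2}\ge\frac1k\sum_jQ_j(u),
\]
where $j\le T$ ranges over the at most $k$ values with $j-k<\abs u\le j$. Sum over the nonempty $u\in\HH$. For each $j\ge k$, apply Lemma~\ref{lem:tree} of the Appendix to the resulting sum over $u$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

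There are finitely many pairs $(\HH,x)$ in Lemma~\ref{lem:extend}. By compactness there is a $\gamma>0$ such that, for all of them and all $y\in\mathcal S(\HH)$ with $\norm y\le1$,
\[
\max_{h\in\HH}\psi_x(h,y)\ge\max_{h\notin\HH}\psi_x(h,y)+\gamma .
\]
Let $\eta=\min\{\gamma/7,\theta/2\}$. With probability at least $0.9$, the data points are distinct and the event of Lemma~\ref{lem:hide} occurs. Assume this from now on.

We claim that all queries in the first $t$ steps are regular, and that their slopes are the vectors $\xi_u$ of a history $\HH_t$. Its words have length at most $t$, and the last letters of its nonempty words are the $nt$ points seen so far, each appearing once.

This is clear for $\HH_0=\{\emptyset\}$. Assume it for $t-1$, and let $w$ be a query on the point $x$ at step $t$. By Lemma~\ref{lem:hide}, the vector $z=U^\top w$ is within $\eta$ of its projection $y$ onto $\mathcal S(\HH_{t-1})$. The letter $x$ is new, so $\Pi_xy=0$ and the penalty is inactive at $z$. Since $6\eta<\gamma$, every maximizer $h$ of $\psi_x(\cdot,z)$ lies in $\HH_{t-1}$. The query is therefore regular, with slope $g_{hx}\pm e_h$. Adding the $n$ words $hx$ gives $\HH_t$ and proves the claim.

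Now let $\hat w_i$ be any output, and let $y$ be the projection of $U^\top\hat w_i$ onto $\mathcal S(\HH_T)$. Again these two vectors are within distance $\eta$. Write $s_j=\mu_j(\emptyset)$. No word of $\HH_T$ has length $T+1$, so choosing $\abs h=T$ gives $\psi_x(h,y)\ge\ip py$ for every $x$. Also $\norm{\hat w_i}^2\ge\norm y^2\ge\sum_js_j^2$. By~\eqref{eq:coords} and Lemma~\ref{lem:penalty},
\[
F(\hat w_i)\ge\sum_{j=1}^T\Big(\epsilon s_j+\frac{s_j^2}2\Big)+\frac{\sqrt k}{5N\sqrt{\log N}}\sum_{j=k}^T\abs{s_j}-\theta-4\eta .
\]
If $k\le T$ then $k\ge2K$, and the coefficient of the second sum is $\frac1{5k}(k/K)^{3/2}\ge\epsilon$. So the indices $j\ge k$, if there are any, contribute a nonnegative amount. Each index $j<k$ contributes at least $-\epsilon^2/2$. Thus $F(\hat w_i)\ge-\epsilon/4-3\theta$.

On the other hand, $F(w^*)\le F(-Up)=-\epsilon/2+\theta$. Since $k\le2T$ and $k\le\frac52K$,
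\[
F(\hat w_i)-F(w^*)\ge\frac\epsilon8=\frac1{16k}\ge\frac1{80}\left(\frac1T+\frac1K\right).
\]
This proves part~(a).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We use the chain construction of~\cite{AS,Scaman}, with a small offset so that Lemma~\ref{lem:hide} can replace their span assumption. Shrink the two sets to sets $G_0$ and $G_1$ of equal size $\beta n$, with $\beta\ge1/8$. Let $J=\lceil T/\tau\rceil$ and $\nu=J+1$. Take $\theta>0$ small and $\eta=\theta/3$. For $1\le j\le J$ define the hinge $\chi_j(z)=(z_j-z_{j+1}-\theta)_+$. The nodes of $G_0$ and $G_1$ hold, respectively,
\[
\phi_0(z)=\frac1{\sqrt J}\Big(-z_1+\sum_{j\text{ even}}\chi_j(z)\Big),\qquad\phi_1(z)=\frac1{\sqrt J}\sum_{j\text{ odd}}\chi_j(z).
\]
All other nodes hold $\phi=0$. These functions are $4$-Lipschitz. Give a hinge the subgradient zero wherever it vanishes, and let $\mathcal A$ consist of the affine pieces of the three functions. Then every query is regular.

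Assume the event of Lemma~\ref{lem:hide}. A hinge $\chi_j$ can then be positive at a query only if some slope in the past of that query involves coordinate $j$ or $j+1$.

Let $t_j$ be the first step at which a slope involves a coordinate of index at least $j$, with $t_j=\infty$ if there is none. Consider a query that attains a finite $t_{j+1}$. No hinge of index above $j$ is positive there, so the new coordinate comes from $\chi_j$. Some slope in the past of this query therefore involves coordinate $j$ but not coordinate $j+1$. That slope came from $\chi_{j-1}$, or from the linear term if $j=1$. In either case it was obtained in the other set of nodes. Thus $t_{j+1}\ge t_j+\tau$, and $t_{J+1}\ge1+J\tau>T$.

It follows that $z=U^\top\hat w_i$ has $\abs{z_{J+1}}\le\eta$ for every node $i$. Since $\sum_j\chi_j(z)\ge z_1-z_{J+1}-J\theta$,
\[
F(\hat w_i)\ge-\beta(\eta+J\theta)/\sqrt J .
\]
Now take $w=Uz$, where all coordinates of $z$ equal $\beta/(\sqrt J(J+1))$. This point is feasible, and $F(w)=-\beta^2/(2J(J+1))$. For small enough $\theta$ the error is therefore at least $\beta^2/(8J^2)\ge2^{-11}\min\{1,\tau^2/T^2\}$.\hfill$\blacksquare$

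\section{Extension to Stochastic and Batch Optimization}\label{sec:extension}

Suppose that the oracle returns an unbiased estimate $\hat g$ of $g(w,x)$, using fresh randomness at each query, with $\E\norm{\hat g}^2\le L^2$. Theorem~\ref{thm:upper} still holds. In~\eqref{eq:slot1} the factor $4L$ becomes $3L+\norm{\hat g}$. Its second moment is at most $16L^2$, so~\eqref{eq:young} holds in expectation. In Lemmas~\ref{lem:stability} and~\ref{lem:influence} we regard the noise as part of the data point. Nothing else changes.

The term $1/K$ arises only because each random loss can be queried just once.

\begin{cor}\label{cor:stored}
Under Assumptions~\ref{ass:loss}--\ref{ass:graph}, suppose that the problem is a batch problem, or that a node may spend its one query per step on any point it has already received. Then every node can output, after $T$ steps, a point $\hat w$ with
\[
\E[F(\hat w)-F(w^*)]\le C\,\frac{L^2}\sigma\min\left\{1,\ \frac1T+\frac{\Delta^2}{T^2}\right\}.
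\]
\end{cor}

\begin{IEEEproof}
Take $S=1$ and $m=\lfloor\frac1{16}\min\{\sqrt T,T/\Delta\}\rfloor$. The case $m=0$ is again trivial. Otherwise the single run fits into $T$ steps by Lemma~\ref{lem:time}. For a batch problem $F=\bar F$, and Lemma~\ref{lem:run} gives the claim.

With stored data, the nodes simulate sampling with replacement; the contrast between this and a single pass is studied in~\cite{KLMS}. For each query, node $i$ draws an independent uniform label in $\{1,\dots,T\}$. If the label is new, the node attaches it to its current point and queries that point. Otherwise it queries the stored point with that label. For the analysis, attach the unused labels to the remaining points in order.

This relabels each stream by a permutation that is independent of the data. The relabeled streams thus have the original law and are independent of the labels drawn, and $F$ is unchanged. Given the relabeled streams, the queries of node $i$ use independent draws from the empirical distribution of its $T$ points. Apply Lemma~\ref{lem:run} to these distributions, for which the expected loss is $F$.
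\end{IEEEproof}

For batch problems, Corollary~\ref{cor:stored} is the counterpart in terms of the diameter of the known rates in~\cite{LLZ,Kovalev}. For streams it shows that storage gives the rate $O(1/T)$ on~\eqref{eq:problem} for every $n$, once $T\ge\Delta^2$.

\section{Future Work}\label{sec:future}

We have determined, up to an absolute constant, the dimension-free minimax error of single-pass distributed optimization of~\eqref{eq:problem} in terms of $n$, $T$ and $\Delta$. The instance in Theorem~\ref{thm:lower}(a) has dimension at least exponential in $T$. It does not rule out faster rates in moderate dimension, or for special losses such as those of linear classifiers. It would be interesting to know the smallest dimension in which the term $1/K$ appears. BRD also relies on a fixed spanning tree. We do not know whether gossip alone can attain the same rate, or what the optimal rate is when the links change over time.

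\section*{Appendix}

\begin{lemma}\label{lem:tree}
Let $\HH$ be a prefix-closed set with at most $N$ nonempty words, where $N\ge3$. Let $j\ge k\ge1$, and let $\mu=\mu_j$ be given by~\eqref{eq:flow} with arbitrary real coefficients. Then
\[
\sum_{u\in\HH:\ j-k<\abs u\le j}\ \Big(\sum_{u\preceq u',\ \abs{u'}\le j}\mu(u')^2\Big)^{1/2}\ge\frac{k^{3/2}}{5\sqrt{\log N}}\abs{\mu(\emptyset)} .
\]
\end{lemma}

\begin{IEEEproof}
By homogeneity we may assume that $\abs{\mu(\emptyset)}=1$. Define a random path $H_0=\emptyset,H_1,\dots,H_j$ that moves from $u$ to $ux$ with probability proportional to $\abs{\mu(ux)}$. Let $\pi(u)$ be the probability that it visits $u$. Since $\abs{\mu(u)}\le\sum_x\abs{\mu(ux)}$, induction shows that the path is well defined and that $\pi\le\abs\mu$. It thus suffices to prove the bound with $\pi$ in place of $\mu$.

Let $\Ent$ denote Shannon entropy. The numbers $E_i=\Ent(H_i)$ are nondecreasing and lie in $[0,\log N]$. Put $\lambda=\lfloor k/(2\log N)\rfloor\le k/2$.

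By Jensen's inequality, the squared entries of a probability vector sum to at least the exponential of minus its entropy. So if $\abs u=i\le j-\lambda$, $\pi(u)>0$ and $0\le r\le\lambda$, then
\[
\sum_{u\preceq u',\ \abs{u'}=i+r}\pi(u')^2\ge\pi(u)^2e^{-\Ent(H_{i+r}\mid H_i=u)}\ge\pi(u)^2e^{-\Ent(H_{i+\lambda}\mid H_i=u)} .
\]
Sum over $r$, take square roots, and sum over the words $u$ of length $i$. By Jensen's inequality and $\Ent(H_{i+\lambda}\mid H_i)=E_{i+\lambda}-E_i$, these words contribute at least
\[
\sqrt{\lambda+1}\;e^{-(E_{i+\lambda}-E_i)/2} .
\]
There are $k-\lambda\ge k/2$ indices $i$ with $j-k<i\le j-\lambda$. Over these indices the differences $E_{i+\lambda}-E_i$ sum to at most $\lambda\log N\le k/2$, so their mean is at most $1$. One more application of Jensen's inequality bounds the total from below by
\[
\frac k2\sqrt{\frac k{2\log N}}\;e^{-1/2}\ge\frac{k^{3/2}}{5\sqrt{\log N}} .
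\]
\end{IEEEproof}

\end{document}
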